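# An Axiomatic Characterization of Wasserstein Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Every metric on a space of densities, and every representation of densities in a Hilbert space, yields a notion of covariance. We ask whether the Wasserstein covariance is forced by requirements that do not mention optimal transport. For univariate densities that are bounded away from zero and infinity on compact intervals, we consider an arbitrary nonnegative statistic of $n\ge2$ densities with three properties. It vanishes when the densities coincide, it splits into the variance of their locations plus its value for the centred densities, and it does not increase when the measurement scale is compressed. We prove that the location must be a weighted average of quantiles, up to a constant, and that the statistic is the correspondingly weighted Wasserstein variance. If the location is the mean, the statistic is the Wasserstein variance itself, and the Wasserstein covariance is its only symmetric extension that is additive or is a metric covariance. The result for variances assumes no continuity, convexity or metric structure. For statistics defined on compactly supported distributions in all dimensions, and monotone under all contractions, we identify the smallest and the largest solution. These are the pairwise and the Fréchet versions of the Wasserstein variance.

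## 1. Introduction

When each subject in a study contributes several distributions, such as connectivity distributions for several brain regions, one of the first summaries needed is a covariance matrix. Petersen & Müller (2019) derived one from the geometry of optimal transport. Their Wasserstein covariance is the integral over quantile levels of the covariance between two random quantile functions, an expression used earlier for histogram data by Irpino & Verde (2015). It has since been recognized as a metric covariance (Dubey & Müller, 2020) and given an analogue on Riemannian manifolds (Soto et al., 2026). Peng et al. (2026) estimate the associated variance from sparse samples, and Catalano & Lavenant (2025) survey related measures of dependence.

The construction has many competitors. One can start from another metric, from a transformation to a Hilbert space (Petersen & Müller, 2016), or from the Aitchison geometry (Egozcue et al., 2006). Petersen & Müller (2019) prefer the Wasserstein covariance for its practical behaviour and geometric interpretation. We ask whether it can be singled out by elementary statistical requirements, without first choosing a geometry.

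We use three requirements on a measure of variability for densities. Identical densities show no variability. Variability is the sum of a location part and a shape part. Compressing the scale on which all subjects are measured does not add variability. For a fixed finite number of subjects, and densities bounded away from zero and infinity on compact intervals, we find all solutions. They are the weighted Wasserstein variances, and the choice of a location functional fixes the weight. The mean gives the ordinary Wasserstein variance, a trimmed mean gives its trimmed version, and Huber's location admits no solution. The corresponding covariance is unique among additive rules and among metric covariances. We also treat distributions on multivariate domains, for rules that are defined in all dimensions at once.

The question is modelled on the characterization of the Fisher metric by Čencov (1982), with deterministic changes of the measurement scale in place of Markov kernels. That the Wasserstein distance has the properties we impose is classical; for the separation of the mean see Bickel & Freedman (1981). To our knowledge the converse is new. Earlier descriptions of transport distances obtain them as the largest, or free, objects compatible with the mixing of measures (Melleray et al., 2008; Mardare et al., 2016). Here mixing plays no role, and on the line all smaller competitors are excluded as well. Weighted averages of quantiles are familiar from the axiomatic theory of location (Bickel & Lehmann, 1975) and from the representation of comonotonically additive functionals (Schmeidler, 1986). In our setting, monotonicity and comonotonic additivity of the location are conclusions and not hypotheses.

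## 2. Variance Rules for Random Densities

### 2.1. Densities and Recodings

Let $\mathcal D$ be the class of densities that are supported on a compact interval, which may depend on the density, and are bounded away from zero and infinity on that interval. We identify a density with its quantile function. Thus $\mathcal D$ consists of the Lipschitz functions $Q:[0,1]\to\mathbb R$ whose derivative is bounded below by a positive constant.

A *recoding* is a Lipschitz function $\phi:\mathbb R\to\mathbb R$ whose derivative is bounded below by a positive constant. It is a *compression* if $\phi'\le1$. If a measurement $W$ has quantile function $Q$, then $\phi(W)$ has quantile function $\phi Q=\phi\circ Q$. On a bounded range, passing from Fisher's $z$ scale back to correlations is a compression, and so is halving the excess of an age over a threshold.

Fix $n\ge2$ and positive weights $\pi_1,\dots,\pi_n$ that sum to one. The symbols $E$, $\operatorname{var}$ and $\operatorname{cov}$ refer to these weights, so a random variable is a vector $X\in\mathbb R^n$ and a random density is a vector $\mathfrak F=(Q_1,\dots,Q_n)\in\mathcal D^n$. We write
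$$\mathfrak F(t)=\{Q_i(t)\}_{i=1}^n,\qquad \mathfrak F+X=(Q_i+X_i)_{i=1}^n,\qquad \phi\mathfrak F=(\phi Q_i)_{i=1}^n .$$
A shift may differ between subjects, whereas a recoding is common to all of them.

### 2.2. Weighted Wasserstein Covariance

For a Borel probability measure $w$ on $[0,1]$, define
$$\operatorname{cov}_w(\mathfrak F,\mathfrak G)=\int\operatorname{cov}\{\mathfrak F(t),\mathfrak G(t)\}\,w(\mathrm dt),\qquad \operatorname{var}_w(\mathfrak F)=\operatorname{cov}_w(\mathfrak F,\mathfrak F).\tag{1}$$
When $w$ is Lebesgue measure $\lambda$, these are the Wasserstein covariance $\operatorname{cov}_\oplus$ and variance $\operatorname{var}_\oplus$. With $\pi_i=1/n$, they are the sample versions used by Petersen & Müller (2019).

### 2.3. Three Requirements

A *variance rule* is any function $V:\mathcal D^n\to[0,\infty)$. It need not be measurable or symmetric in the subjects.

**Axiom 1.** If $Q_1=\dots=Q_n$, then $V(\mathfrak F)=0$.

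**Axiom 2.** There is a function $\ell:\mathcal D\to\mathbb R$ with $\ell(Q+a)=\ell(Q)+a$ $(a\in\mathbb R)$ such that, with $\ell(\mathfrak F)=\{\ell(Q_i)\}_{i=1}^n$,
$$V(\mathfrak F)=\operatorname{var}\{\ell(\mathfrak F)\}+V\{\mathfrak F-\ell(\mathfrak F)\}.$$

**Axiom 3.** For every compression $\phi$, $V(\phi\mathfrak F)\le V(\mathfrak F)$.

Axiom 2 is the decomposition into location and shape, with the notion of location left open. It implies
$$V(\mathfrak F+X)=V(\mathfrak F)+2\operatorname{cov}\{\ell(\mathfrak F),X\}+\operatorname{var}(X).\tag{2}$$
Axiom 3 is the analogue of the inequality $\operatorname{var}\{\phi(X)\}\le\operatorname{var}(X)$.

## 3. Characterization of Wasserstein Covariance Objects

### 3.1. The Variance

All proofs are in the Supplementary Material, which follows Section 5.

**Theorem 1.** *A variance rule $V$ satisfies Axioms 1–3 if and only if $V=\operatorname{var}_w$ for a Borel probability measure $w$ on $[0,1]$. The measure $w$ is unique, and $\ell(Q)=c+\int Q\,\mathrm dw$ for a constant $c$. In particular, the Wasserstein variance is the only rule that satisfies the axioms with $\ell$ equal to the mean.*

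None of the axioms can be dropped. The rule $\operatorname{var}_\oplus+1$ violates only the first, the rule $2\operatorname{var}_\oplus$ only the second, and the variance of the means only the third.

The proof first shows that $\ell$ is a weighted average of quantiles. The difference $V-\operatorname{var}_w$ is then unaffected by random shifts, so the densities may be aligned at any quantile level before they are compressed. A compression that acts only where the aligned quantile functions nearly agree changes $\operatorname{var}_w$ very little. One chain of such steps shrinks $\mathfrak F$ almost to point masses, which gives $V\ge\operatorname{var}_w$. A second chain creates $\mathfrak F$ from identical densities, which gives $V\le\operatorname{var}_w$. The argument resembles the determination of entropy by reversible processes (Lieb & Yngvason, 1999).

### 3.2. The Covariance

A *covariance rule* is a symmetric function $C:\mathcal D^n\times\mathcal D^n\to\mathbb R$ with nonnegative diagonal. Some condition must link $C$ to its diagonal, and either of the following will do.

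Suppose the diagonal satisfies Axiom 2. We call $C$ *additive* if, for all $X\in\mathbb R^n$ and all recodings $\phi$ and $\psi$,
$$C(\mathfrak F+X,\mathfrak G)=C(\mathfrak F,\mathfrak G)+\operatorname{cov}\{X,\ell(\mathfrak G)\},\qquad C\{(\phi+\psi)\mathfrak F,\mathfrak G\}=C(\phi\mathfrak F,\mathfrak G)+C(\psi\mathfrak F,\mathfrak G).$$
Following Dubey & Müller (2020), we call $C$ a *metric covariance* if
$$C(\mathfrak F,\mathfrak G)=\tfrac14E\{\rho(\mathfrak F,\mathfrak G')+\rho(\mathfrak F',\mathfrak G)-2\rho(\mathfrak F,\mathfrak G)\},\tag{3}$$
where $(\mathfrak F',\mathfrak G')$ is an independent copy of $(\mathfrak F,\mathfrak G)$. In their work $\rho$ is a squared metric. We allow any nonnegative symmetric function that vanishes on the diagonal.

**Theorem 2.** *Let $C$ be a covariance rule whose diagonal satisfies Axioms 1–3, and let $w$ be the measure from Theorem 1. If $C$ is additive or is a metric covariance, then $C=\operatorname{cov}_w$. In particular, $C=\operatorname{cov}_\oplus$ when $\ell$ is the mean. Conversely, every $\operatorname{cov}_w$ is additive and is a metric covariance.*

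Positive semidefiniteness of the resulting matrices, equivariance under separate changes of units, and zero covariance under independence are thus consequences of these conditions.

The theorems extend to populations. Suppose a rule depends only on the joint law of its arguments and satisfies the conditions on every finite probability space with at least two points. Then $w$ is the same for all these spaces, because any two of them are factors of their product. Now take random densities with a general joint law and supports in a fixed compact interval. If the rule evaluated at the empirical law of a random sample is consistent for its population value, then that value is (1), by the law of large numbers.

### 3.3. Folding the Measurement Scale

The uniform weight can also be reached without specifying the mean. It is almost enough to add one non-monotone contraction. Let $Q^\dagger\in\mathcal D$ be the quantile function of $|W|$ when $W$ has quantile function $Q$, and let $\mathfrak F^\dagger=(Q_i^\dagger)_{i=1}^n$.

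**Theorem 3.** *A variance rule satisfies Axioms 1–3 and $V(\mathfrak F^\dagger)\le V(\mathfrak F)$ for all $\mathfrak F$ if and only if $V=\operatorname{var}_w$ with*
$$w=\beta\lambda+\tfrac12(1-\beta)(\delta_0+\delta_1),\qquad 0\le\beta\le1 .$$

The extra term involves only the endpoints of the supports. If these do not vary between subjects and $\beta>0$, the associated correlations are exactly the Wasserstein correlations. Moreover, $\beta=1$ as soon as $\ell$ is continuous for $L^1$ convergence of densities supported in a common compact set. Indeed, moving a vanishing mass from the uniform density on $[0,1]$ to $[1,2]$ changes $\ell$ by $(1-\beta)/2$ in the limit.

### 3.4. Multivariate Domains

Let $\mathcal P_d$ be the set of compactly supported probability measures on $\mathbb R^d$, and let $d_W$ be the quadratic Wasserstein distance. For a random vector, $\operatorname{var}$ denotes the trace of the covariance matrix.

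A *multivariate variance rule* is a nonnegative function on $\bigcup_{d\ge1}\mathcal P_d^n$. Axioms 1 and 2 are imposed in each dimension, with $\ell:\mathcal P_d\to\mathbb R^d$. Axiom 3 is imposed for the images under all 1-Lipschitz maps $\mathbb R^d\to\mathbb R^{d'}$ $(d,d'\ge1)$. For $\mathfrak M=(\mu_1,\dots,\mu_n)$ with independent copy $\mathfrak M'$, put
$$V_-(\mathfrak M)=\tfrac12E\{d_W^2(\mathfrak M,\mathfrak M')\},\qquad V_+(\mathfrak M)=\inf_{\nu\in\mathcal P_d}E\{d_W^2(\mathfrak M,\nu)\}.$$

**Theorem 4.** *If a multivariate variance rule $V$ satisfies Axioms 1–3, then in each dimension $\ell$ is the mean up to a constant, and*
$$V_-\le V\le V_+ .$$
*Both bounds satisfy the axioms. They coincide on $\mathcal P_d^n$ if and only if $d=1$ or $n=2$.*

The Wasserstein–Fréchet variance $V_+$ is therefore the largest solution. Since $V_+\le2V_-$, all solutions agree up to a factor of two.

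For a metric covariance (3) whose diagonal satisfies these axioms, apply Theorem 4 to $(\mu,\nu,\dots,\nu)$, where the two bounds agree. This gives $\rho=d_W^2$. The resulting rule need not produce valid correlations. To see this, let $\mu_\alpha$ be uniform on the two points $\pm(\cos\alpha,\sin\alpha)$, so that $d_W^2(\mu_\alpha,\mu_{\alpha'})=2-2|\cos(\alpha-\alpha')|$. Then $(\mu_0,\mu_{\pi/4},\dots,\mu_{\pi/4})$ and $(\mu_{3\pi/4},\mu_{\pi/2},\dots,\mu_{\pi/2})$ have correlation $1+\sqrt2$. This reflects the known curvature of the Wasserstein space of the plane (Kloeckner, 2010). Hence no metric covariance satisfies the axioms in all dimensions and always yields positive semidefinite matrices.

## 4. Applications

### 4.1. Transformations to a Hilbert Space

Any map $\Psi$ from $\mathcal D$ to a real Hilbert space defines the covariance rule
$$C_\Psi(\mathfrak F,\mathfrak G)=E\big\langle\Psi(\mathfrak F)-E\Psi(\mathfrak F),\ \Psi(\mathfrak G)-E\Psi(\mathfrak G)\big\rangle .$$
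For such rules, a location functional need not be postulated.

**Corollary 1.** *Suppose the diagonal $V_\Psi$ of $C_\Psi$ satisfies Axiom 3, and that $V_\Psi(Q+X_1,\dots,Q+X_n)=\operatorname{var}(X)$ for all $Q\in\mathcal D$ and $X\in\mathbb R^n$. Then $C_\Psi=\operatorname{cov}_w$ for some $w$.*

The log quantile density transformation $Q\mapsto\log Q'$ of Petersen & Müller (2016) illustrates the obstruction. It ignores shifts, so we append the mean as a further coordinate and give $\log Q'$ any weight $\kappa>0$ in the squared norm. Take two equally weighted subjects, with uniform densities on $[-1/2,1/2]$ and on its translate by $a\in(0,1/2)$. Their variance is $a^2/4$. After the compression $x\mapsto\max(x,x/2)$, their log quantile densities differ by $\log 2$ on an interval of length $a$. The variance is then at least $\kappa a(\log2)^2/4$, which for small $a$ is larger by an arbitrarily large factor.

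By Corollary 1, some increase under compression occurs for every transformation that treats shifts correctly, unless it reproduces (1).

### 4.2. Robust Measures of Location

Theorems 1 and 2 leave no freedom once the location has been chosen. The median leads to the ordinary covariance of the medians, with no contribution from shape. The $\alpha$-trimmed mean leads to the uniform weight on $[\alpha,1-\alpha]$, and so to the covariance associated with the trimmed distance of Munk & Czado (1998).

The location functional of Huber (1964), with a fixed tuning constant, is compatible with no variance rule satisfying the axioms. It equals the mean for all densities with sufficiently short support. By rescaling, a functional $c+\int Q\,\mathrm dw$ with this property equals the mean throughout $\mathcal D$, which Huber's functional does not.

## 5. Discussion

The Wasserstein covariance was introduced through tangent spaces and parallel transport. Theorems 1 and 2 recover it from the separation of location from shape and from monotonicity under compression, together with additivity or the form (3). An analyst who uses a different additive or metric covariance must give up one of the three axioms, or measure location by something other than the mean.

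The axioms require a rule that is defined for densities with varying supports, since they involve shifts. Rules defined only for densities on one fixed interval are outside their scope.

Theorem 4 uses maps between spaces of different dimensions, and measures without densities. We do not know whether its bounds hold for a rule that is given in a single dimension $d\ge2$. A description of all the solutions between $V_-$ and $V_+$ also remains open.

## Supplementary Material

### S1. The Location Functional

In Sections S1 and S2, $V$ satisfies Axioms 1–3. Put $\rho(P,Q)=V(P,Q,\dots,Q)/\{\pi_1(1-\pi_1)\}$. The axioms and (2) give, for compressions $\phi$ and real $a$,
$$\rho(Q,Q)=0,\qquad \rho(P,Q)\ge\{\ell(P)-\ell(Q)\}^2,\qquad\rho(\phi P,\phi Q)\le\rho(P,Q),\tag{S1}$$
$$\rho(P+a,Q)=\rho(P,Q)+2a\{\ell(P)-\ell(Q)\}+a^2.\tag{S2}$$

**Lemma 1.** *If $P_0,P_1\in\mathcal D$ and $P_1\le P_0$, then $\ell(P_1)\le\ell(P_0)$.*

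*Proof.* We first establish a continuity property. Suppose $P(0)=Q(0)$ and $P'\le Q'$, and fix $Z\in\mathcal D$. For large $a$, the support of $Q+a$ lies to the right of that of $Z$. Some compression then fixes $Z$ and maps $Q+a$ to $P+a$, so $\rho(P+a,Z)\le\rho(Q+a,Z)$. Using (S2) and letting $a\to\infty$ gives $\ell(P)\le\ell(Q)$.

The same argument with $a\to-\infty$, and with $P+Q(1)-P(1)$ in place of $P$, gives $\ell(Q)\le\ell(P)+\|Q'-P'\|_1$. For arbitrary $P,Q\in\mathcal D$, compare both with a function whose derivative is $\max(P',Q')$. This yields
$$|\ell(P)-\ell(Q)|\le|P(0)-Q(0)|+\|P'-Q'\|_1.\tag{S3}$$

Next let $P\in\mathcal D$, and let $v$ be Lipschitz on $[0,1]$ with $0<v\le1$. Put $Q(t)=\int_0^tP'/v$ and $\phi=P\circ Q^{-1}$. Extend $\phi$ to $\mathbb R$ by keeping $\phi'=v\circ Q^{-1}$ constant on each side of the range of $Q$. Then $\phi$ is a compression, $\phi Q=P$, and $\phi''$ is bounded and integrable. For $\epsilon>0$, (S1) and (S2) give
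$$[\ell\{\phi(Q+\epsilon)\}-\ell(P)]^2\le\rho(Q+\epsilon,Q)=\epsilon^2 .$$
The function $\phi(Q+\epsilon)-P-\epsilon v$ is $O(\epsilon^2)$ at zero. The $L^1$ norm of its derivative is at most
$$\int_{\mathbb R}|\phi'(x+\epsilon)-\phi'(x)-\epsilon\phi''(x)|\,\mathrm dx=o(\epsilon).$$
Since $P+\epsilon v\in\mathcal D$ for small $\epsilon$, (S3) gives $\ell(P+\epsilon v)\le\ell(P)+\epsilon+o(\epsilon)$.

Finally, put $u=P_1-P_0\le0$. Apply the last inequality with $P=P_0+\theta u$ and $v=1+\eta u$, where $\eta>0$ is small. We obtain $\ell(P+\epsilon\eta u)\le\ell(P)+o(\epsilon)$. The function $\theta\mapsto\ell(P_0+\theta u)$ is Lipschitz on $[0,1]$ by (S3), and its derivative is therefore nonpositive almost everywhere. ∎

**Lemma 2.** *There are a constant $c$ and a Borel probability measure $w$ on $[0,1]$ such that $\ell(Q)=c+\int Q\,\mathrm dw$ for all $Q\in\mathcal D$.*

*Proof.* *Step 1: passage to step functions.* Fix $N\ge2$, and let $\mathcal C$ be the cone of nondecreasing vectors in $\mathbb R^N$. For $x\in\mathcal C$, let $S_x$ equal $x_k$ on $((k-1)/N,k/N]$, with $S_x(0)=x_1$. Define
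$$\bar\ell(x)=\sup\{\ell(P):P\in\mathcal D,\ P\le S_x\}.$$
By Lemma 1, $\bar\ell$ is finite. It is monotone and satisfies $\bar\ell(x+a\mathbf 1)=\bar\ell(x)+a$, where $\mathbf 1=(1,\dots,1)$. Hence it is 1-Lipschitz for the maximum norm.

There are sequences $P_m\in\mathcal D$ that converge to $S_x$ at every point of $[0,1]$, for example
$$P_m(t)=x_1+t/m+\sum_{k<N}(x_{k+1}-x_k)\min\{1,m(t-k/N)_+\}.$$
Every such sequence satisfies $\ell(P_m)\to\bar\ell(x)$. Indeed, $P_m\le S_x+\max_k|P_m(k/N)-x_k|$, which gives $\limsup\ell(P_m)\le\bar\ell(x)$. Conversely, suppose $P\le S_x$ has Lipschitz constant $M$. For every integer $J\ge1$, monotonicity of $P_m$ gives
$$P_m\ge P-M/J-\max_{0\le j\le J}|P_m(j/J)-S_x(j/J)| .$$
Thus $\liminf\ell(P_m)\ge\ell(P)$ by Lemma 1.

Let $\bar\rho(x,y)\in[0,\infty]$ be the infimum of $\liminf\rho(P_m,Q_m)$ over all sequences in $\mathcal D$ converging pointwise to $S_x$ and $S_y$. The preceding paragraph shows that $(\bar\rho,\bar\ell)$ inherits (S1) and (S2). The contraction inequality in (S1) now holds for every nondecreasing 1-Lipschitz $\phi$, as one sees by using the compressions $(1-1/m)\phi+\mathrm{id}/m$.

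*Step 2: widely separated atoms.* For $v\in\mathbb R^N$, call $x$ *$v$-separated* if
$$\max(x_k,x_k+v_k)\le\min(x_{k+1},x_{k+1}+v_{k+1})\qquad(k<N).$$
Write $v\preceq v'$ if each $v_k$ lies between $0$ and $v_k'$, endpoints included. Put $y^T=T(1,\dots,N)$.

Suppose $x$ is $v$-separated and $v\preceq v'$. For all large $T$, linear interpolation gives a nondecreasing 1-Lipschitz map that sends $y_k^T$ to $x_k$ and $y_k^T+v_k'$ to $x_k+v_k$, for every $k$. Hence
$$\bar\rho(x+v,x)\le\liminf_{T\to\infty}\bar\rho(y^T+v',y^T).$$
Taking $x=y^S$ with $S\to\infty$ shows that $\Gamma(v)=\lim_T\bar\rho(y^T+v,y^T)$ exists in $[0,\infty]$. Moreover,
$$\bar\rho(x+v,x)\le\Gamma(v)\ \ \text{for $v$-separated }x,\qquad\Gamma(v)\le\Gamma(v')\ \ \text{for }v\preceq v',\qquad\Gamma(a\mathbf 1)=a^2.\tag{S4}$$

Fix $1\le j<N$, and let $u\in\mathbb R^N$ be the indicator of $\{k>j\}$. For $b\ge0$, (S4) gives $R(b)=\Gamma(bu)\le b^2$. The quantity $\bar\ell(y^T+bu)-\bar\ell(y^T)$ lies in $[0,b]$. By (S2) and the existence of the limits defining $\Gamma$, it converges as $T\to\infty$. Its limit $\tau(b)$ is 1-Lipschitz in $b$, and
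$$\Gamma(bu+a\mathbf 1)=R(b)+2a\tau(b)+a^2\qquad(a\in\mathbb R).\tag{S5}$$
Put $L(b)=\Gamma(bu-b\mathbf 1)=R(b)-2b\tau(b)+b^2$. For $b,s\ge0$ we have
$$bu\preceq su+(b-s)\mathbf 1,\qquad bu-b\mathbf 1\preceq su-b\mathbf 1 .$$
Therefore (S4) and (S5) yield
$$R(b)-R(s)\le2(b-s)\tau(s)+(b-s)^2,$$
$$L(b)-L(s)\le2(b-s)\{s-\tau(s)\}+(b-s)^2 .$$
Interchanging $b$ and $s$, and using the continuity of $\tau$, gives $R'(b)=2\tau(b)$ and $L'(b)=2\{b-\tau(b)\}$. Since $R(0)=L(0)=0$, it follows that $R(b)+L(b)=b^2$. The definition of $L$ then gives $R(b)=b\tau(b)=bR'(b)/2$. Hence $R(b)=\alpha_jb^2$ and $\tau(b)=\alpha_jb$ for a constant $\alpha_j\in[0,1]$.

*Step 3: linearity.* Let $x$ be strictly increasing, and let $a_0$ be a quarter of its smallest gap. For $0<b\le a_0$ and $a=\pm a_0$, the vector $x$ is $(bu+a\mathbf 1)$-separated. With $\delta=\bar\ell(x+bu)-\bar\ell(x)$, relations (S1), (S4) and (S5) give
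$$(a+\delta)^2\le\bar\rho(x+bu+a\mathbf 1,x)\le\alpha_jb^2+2a\alpha_jb+a^2 .$$
Using both signs of $a$, we obtain $|\delta-\alpha_jb|\le b^2/(2a_0)$.

In the coordinates $x_1,x_2-x_1,\dots,x_N-x_{N-1}$, the Lipschitz function $\bar\ell$ thus has constant right partial derivatives on the interior of $\mathcal C$. It is therefore affine on $\mathcal C$:
$$\bar\ell(x)=c+\sum_{k=1}^Nw_k^Nx_k .$$
The coefficients are nonnegative by monotonicity and sum to one by equivariance. The constant $c=\sup\{\ell(P):P\le0\}$ does not depend on $N$.

Let $Q\in\mathcal D$ have Lipschitz constant $M$, and put $x_k=Q(k/N)$. Then $Q\le S_x\le Q+M/N$, so $\ell(Q)\le\bar\ell(x)\le\ell(Q)+M/N$. Any weak limit point $w$ of the measures $\sum_kw_k^N\delta_{k/N}$ has the required property. ∎

### S2. Proof of Theorem 1

Take $w$ from Lemma 2 and put $\Delta=V-\operatorname{var}_w$. Both $V$ and $\operatorname{var}_w$ satisfy (2) with the same $\ell$, so $\Delta$ is invariant under random shifts. It depends only on the derivatives $q=(q_1,\dots,q_n)$ of the quantile functions, and we also write it as $\Delta(q)$. For a compression $\phi$, Axiom 3 gives
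$$\Delta(\phi\mathfrak F)\le\Delta(\mathfrak F)+\operatorname{var}_w(\mathfrak F)-\operatorname{var}_w(\phi\mathfrak F).\tag{S6}$$

**Lemma 3.** *Let $\theta>0$ and $\sigma_1,\dots,\sigma_n\in[0,1]$. Let $q_i^*=e^{-\theta}q_i$ on $[0,\sigma_i)$ and $q_i^*=q_i$ elsewhere. Then $\Delta(q^*)\le\Delta(q)+2\theta\omega^2$, where*
$$\omega=\max_{i,j}\ \sup_{0\le t\le\max_k\sigma_k}\Big|\int_t^{\sigma_i}q_i-\int_t^{\sigma_j}q_j\Big| .$$

*Proof.* Shift the densities so that $Q_i(\sigma_i)=0$, and let $\phi(x)=\max(x,e^{-\theta}x)$. Then $\phi Q_i$ has derivative $q_i^*$. For $t>\max_k\sigma_k$ we have $\phi\{\mathfrak F(t)\}=\mathfrak F(t)$. For other $t$, the inequality $|\phi(x)-\phi(y)|\ge e^{-\theta}|x-y|$ gives
$$\operatorname{var}\{\mathfrak F(t)\}-\operatorname{var}[\phi\{\mathfrak F(t)\}]\le(1-e^{-2\theta})\operatorname{var}\{\mathfrak F(t)\}\le2\theta\omega^2 .$$
Integrate with respect to $w$ and apply (S6). ∎

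**Lemma 4.** *Let $q$ and $\tilde q$ be derivatives of elements of $\mathcal D^n$, with $q_i\le\tilde q_i$ and $\int\tilde q_i\le B$ for all $i$. Then $\Delta(q)\le\Delta(\tilde q)+2nB\eta$, where $\eta=\sum_i\|\tilde q_i-q_i\|_1$.*

*Proof.* Choose the shifts so that $\tilde Q_i(0)=2(i-1)B$. The supports are then disjoint subsets of $[0,2nB]$. Let $\phi(0)=0$, and let $\phi$ have derivative $(q_i/\tilde q_i)\circ\tilde Q_i^{-1}$ on the $i$th support and derivative one elsewhere. Then $\phi$ is a compression and $\phi\tilde Q_i$ has derivative $q_i$.

On $[0,2nB]$ we have $\phi(x)\ge0$ and $0\le x-\phi(x)\le\eta$. For a random variable $X$ with values in this interval,
$$\operatorname{var}(X)-\operatorname{var}\{\phi(X)\}=\operatorname{cov}\{X+\phi(X),X-\phi(X)\}\le2nB\eta .$$
Apply (S6). ∎

*The inequality $\Delta\ge0$.* Suppose $q_i\le M$ for all $i$. Apply Lemma 3 successively for $k=1,\dots,N$, with $\theta=\log2$ and every $\sigma_i$ equal to $k/N$. Before step $k$, each current derivative has integral at most $(1+1/2+1/4+\cdots)M/N$ over $[0,k/N]$. Hence $\omega\le2M/N$ at every step.

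After step $N$, all supports have length at most $M/N$. Aligning their right endpoints and using $V\ge0$ shows that the final value of $\Delta$ is at least $-M^2/N^2$. Therefore
$$-M^2/N^2\le\Delta(q)+8(\log2)M^2/N .$$
Letting $N\to\infty$ gives $\Delta(q)\ge0$.

*The inequality $\Delta\le0$.* We begin with a reduction. Suppose $|\log q_i|\le A$. Choose Lipschitz functions $g_{i,m}$ with $|g_{i,m}|\le A$ that converge to $\log q_i$ almost everywhere, and put $r_m=\max_iq_i\exp(-g_{i,m})$. The functions $r_m\exp(g_{i,m})$ dominate $q_i$, are bounded by $e^{3A}$, and converge to $q_i$ in $L^1$. By Lemma 4, it suffices to treat the case
$$q_i=r\exp(g_i),\qquad r\le M,\qquad|g_i|\le A,$$
where the $g_i$ are Lipschitz and $r$ is common to all subjects and bounded away from zero.

Let $K$ exceed the Lipschitz constants of the $g_i$. Then $h_i(t)=g_i(t)+Kt$ is strictly increasing, with values in $[-A,K+A]$. For $0<\theta<1$ and integers $m$, define
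$$q_i^m=q_i\exp\{\theta(m-\lfloor h_i/\theta\rfloor)_+\}.$$
These functions satisfy
$$1\le\frac{q_i^m(t)}{r(t)\exp[\max\{g_i(t),m\theta-Kt\}]}\le e^\theta.\tag{S7}$$
Put $m_0=\lfloor-A/\theta\rfloor$ and $m_1=\lceil(K+A)/\theta\rceil$. Then $q^{m_0}=q$ and $\theta(m_1-m_0)\le K+2A+2$.

Fix $m_0<m\le m_1$. We obtain $q_i^{m-1}$ by multiplying $q_i^m$ by $e^{-\theta}$ on the set $\{h_i<m\theta\}$. Up to an endpoint, this set is an interval $[0,\sigma_i)$, so Lemma 3 applies. To bound $\omega$, write $\sigma^-=\min_i\sigma_i$ and $\sigma^+=\max_i\sigma_i$.

For $t\in(\sigma^-,\sigma^+)$, there are $i,j$ with $g_i(t)<m\theta-Kt\le g_j(t)$, so $|m\theta-Kt|\le A$. Hence $\sigma^+-\sigma^-\le2A/K$, and by (S7) every $q_i^m$ is at most $Me^{A+1}$ on this interval. For $t<\sigma^-$, the maximum in (S7) equals $m\theta-Kt$ for every subject. Hence, on $[0,\sigma^-)$,
$$|q_i^m-q_j^m|\le\epsilon_\theta=Me^{K+A+1}(e^\theta-1).$$
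It follows that $\omega\le\epsilon_\theta+B_0/K$, where $B_0=4AMe^{A+1}$. Summing Lemma 3 over $m$ gives
$$\Delta(q)\le\Delta(q^{m_1})+2(K+2A+2)(\epsilon_\theta+B_0/K)^2 .$$

For $m=m_1$, the maximum in (S7) equals $m_1\theta-Kt$ for all $t$ and $i$. The common function $\bar q(t)=r(t)\exp(m_1\theta-Kt+\theta)$ therefore satisfies
$$0\le\bar q-q_i^{m_1}\le\epsilon_\theta,\qquad \int\bar q\le Me^{K+A+2}.$$
By Axiom 1, $\Delta(\bar q,\dots,\bar q)=0$. Lemma 4 now gives $\Delta(q^{m_1})\le2n^2Me^{K+A+2}\epsilon_\theta$. Letting $\theta\to0$ with $K$ fixed yields
$$\Delta(q)\le2(K+2A+2)B_0^2/K^2 .$$
Letting $K\to\infty$ gives $\Delta(q)\le0$. Thus $V=\operatorname{var}_w$.

*The converse and uniqueness.* The rule $\operatorname{var}_w$ clearly satisfies Axiom 1. It satisfies Axiom 2 with $\ell(Q)=\int Q\,\mathrm dw$, by orthogonal projection onto the constants in $L^2(w)$. Axiom 3 follows from $\operatorname{var}\{\phi(X)\}\le\operatorname{var}(X)$.

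Every Lipschitz function $v$ is a difference of two elements of $\mathcal D$. So $\operatorname{var}_w$ determines $\int v^2\,\mathrm dw$ for all such $v$, and hence determines $w$. If $\ell$ is the mean, then $\int v\,\mathrm dw=\int v\,\mathrm d\lambda$ for all such $v$, so $w=\lambda$. ∎

### S3. Proofs of Theorems 2 and 3 and Corollary 1

Write $\rho_w(P,Q)=\int(P-Q)^2\,\mathrm dw$. Expanding the squares shows that $\operatorname{cov}_w$ is the metric covariance (3) associated with $\rho_w$. It is additive by bilinearity.

*Proof of Theorem 2.* If $C$ is the metric covariance of $\rho$, its diagonal at $(P,Q,\dots,Q)$ equals $\pi_1(1-\pi_1)\rho(P,Q)$. Theorem 1 gives $\rho=\rho_w$, so $C=\operatorname{cov}_w$.

If $C$ is additive, put $G=C-\operatorname{cov}_w$. This function is symmetric, vanishes on the diagonal, is invariant under random shifts of either argument, and is additive over recodings. Given $\mathfrak F$ and $\mathfrak G$, choose $X$ so that the supports of the components of $\mathfrak F+X$ are disjoint and ordered by subject. Choose $Y$ likewise for $\mathfrak G+Y$.

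Let $\mathfrak H$ have components $t\mapsto2i+t$. There are recodings $\phi$ and $\psi$ with $\phi\mathfrak H=\mathfrak F+X$ and $\psi\mathfrak H=\mathfrak G+Y$. Hence
$$G(\mathfrak F+\mathfrak G,\cdot)=G(\mathfrak F,\cdot)+G(\mathfrak G,\cdot),$$
where the sum is that of quantile functions. It follows that $0=G(\mathfrak F+\mathfrak G,\mathfrak F+\mathfrak G)=2G(\mathfrak F,\mathfrak G)$. ∎

*Proof of Theorem 3.* By Theorem 1 we may assume $V=\operatorname{var}_w$. The additional condition is then equivalent to
$$\rho_w(P^\dagger,Q^\dagger)\le\rho_w(P,Q)\qquad(P,Q\in\mathcal D).\tag{S8}$$

For $w=\lambda$, (S8) holds because $(|P|,|Q|)$, defined on $[0,1]$, is a coupling of the folded distributions. For $w=(\delta_0+\delta_1)/2$, consider the map that sends the endpoints $(a,b)$ of a support to the endpoints of the folded support. It is continuous on the half-plane $\{a<b\}$. On four convex pieces it equals $(a,b)$, $(0,b)$, $(0,-a)$ and $(-b,-a)$. It is therefore 1-Lipschitz, which gives (S8). Convex combinations of the two weights also satisfy (S8).

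Conversely, suppose (S8) holds. If $P$ is negative, then $P^\dagger(t)=-P(1-t)$. Applying (S8) to negative $P$ and $Q$ gives $\int v(1-t)^2w(\mathrm dt)\le\int v^2\,\mathrm dw$ for every Lipschitz $v$. Replacing $v$ by its reflection gives equality, so $w$ is symmetric about $1/2$.

Now fix $s\in(0,1)$ and a Lipschitz function $v$ on $\mathbb R$ that vanishes outside $(0,1-s)$. Let $M$ exceed its Lipschitz constant, and put $B=M(1-s)$. For $0<\eta<s$, let $Q_\eta$ interpolate linearly the values $-B-1,-B,0,B$ at the levels $0,s-\eta,s,1$. Let $P_\eta(t)=Q_\eta(t)+v(t-s)$.

As $\eta\to0$, the law with quantile function $P_\eta^\dagger$ converges weakly. The limit has quantile function $Mt+v(t)$ on $[0,1-s]$, continued linearly from $B$ to $B+1$ on $[1-s,1]$. This quantile function is continuous, and all the folded supports equal $[0,B+1]$, so the quantile functions converge at every point of $[0,1]$. The same holds for $Q_\eta^\dagger$, with $v$ replaced by zero. Bounded convergence in (S8) gives
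$$\int v(t)^2\,w(\mathrm dt)\le\int v(t-s)^2\,w(\mathrm dt).$$
Applying this to $t\mapsto v(1-s-t)$ and using the symmetry of $w$ gives the reverse inequality. So the restriction of $w$ to $(0,1)$ is invariant under translations within $(0,1)$, and is a multiple of $\lambda$. By symmetry, the remaining mass is divided equally between $0$ and $1$. ∎

*Proof of Corollary 1.* Taking $X=(a,b,\dots,b)$ shows that $a\mapsto\Psi(Q+a)$ is an isometry from $\mathbb R$ into a Hilbert space. Hence $\Psi(Q+a)=\Psi(Q)+a\xi_Q$ for a unit vector $\xi_Q$.

Translations are compressions, so $\|\Psi(P+a)-\Psi(Q+a)\|$ is bounded in $a$. Thus $\xi_Q=\xi$ does not depend on $Q$. Put $\ell(Q)=\langle\Psi(Q),\xi\rangle$. Then $\Psi\{Q-\ell(Q)\}$ is the component of $\Psi(Q)$ orthogonal to $\xi$, and Axiom 2 is the Pythagorean identity.

Axiom 1 is immediate, and $C_\Psi$ is the metric covariance of $\|\Psi(P)-\Psi(Q)\|^2$. Theorem 2 applies. ∎

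### S4. Proof of Theorem 4

We use three standard results.

(i) A 1-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^{d'}$ has a 1-Lipschitz extension to $\mathbb R^d$ (Kirszbraun, 1934).

(ii) For $\mu,\nu\in\mathcal P_d$, there are Lipschitz functions $f$ and $g$ on their supports with $f(x)+g(y)\le|x-y|^2$ and $\int f\,\mathrm d\mu+\int g\,\mathrm d\nu=d_W^2(\mu,\nu)$ (Kantorovich duality; Villani, 2003).

(iii) $V_+(\mathfrak M)$ is the minimum of $\int\operatorname{var}(y)\,\gamma(\mathrm dy)$ over laws $\gamma$ of $y=(y_1,\dots,y_n)$ with marginals $\mu_1,\dots,\mu_n$ (Agueh & Carlier, 2011).

Here $\operatorname{var}(y)=\sum_{i<j}\pi_i\pi_j|y_i-y_j|^2$. Also $V_-(\mathfrak M)=\sum_{i<j}\pi_i\pi_jd_W^2(\mu_i,\mu_j)$. Relation (2) holds for vector shifts, with $\operatorname{cov}$ the trace of the cross-covariance matrix.

*The location.* Normalize $\ell(\delta_0)=0$ in each dimension, and define $\rho$ as in Section S1. We identify a bounded random vector $Y$, defined on $[0,1]$ with Lebesgue measure, with its law. For a unit vector $u$, projection gives
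$$\rho(\langle u,Y\rangle+a,0)\le\rho(Y+au,0)\qquad(a\in\mathbb R).$$
Comparing the terms linear in $a$ shows that $\ell(\langle u,Y\rangle)=\langle u,\ell(Y)\rangle$.

In dimension two, the coordinate directions give $\ell(Y_1,Y_2)=\{\ell(Y_1),\ell(Y_2)\}$. Taking $u=(1,1)/\sqrt2$, first for $(Y_1,Y_2)$ and then for $(Y_1+Y_2,0)$, gives $\ell(Y_1+Y_2)=\ell(Y_1)+\ell(Y_2)$.

If $Y\ge0$ and $a>0$, the map $x\mapsto\min(x,a)$ gives
$$a^2=\rho(a,0)\le\rho(Y+a,0)=\rho(Y,0)+2a\ell(Y)+a^2 .$$
Letting $a\to\infty$ gives $\ell(Y)\ge0$.

So in dimension one, $\ell$ is additive and monotone, depends only on the law, and has $\ell(1)=1$. It assigns the value $1/N$ to the indicator of an interval of length $1/N$. Bounding a quantile function from above and below by rational step functions shows that $\ell$ is the mean. By projection, the same holds in every dimension.

*The lower bound.* Let $e=(e_1,\dots,e_n)$ be the standard basis of $\mathbb R^n$, regarded as a random vector. Then $\operatorname{var}(e)=2\sum_{i<j}\pi_i\pi_j$. We use the familiar device of an additional coordinate to turn distances into squared distances.

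Embedding $\mathbb R^d$ in $\mathbb R^{d+n}$ leaves $V$ unchanged, since the embedding and the projection are both contractions. By (2), the measures $\tilde\mu_i=\mu_i\otimes\delta_{ae_i}$ satisfy
$$V(\tilde{\mathfrak M})=V(\mathfrak M)+a^2\operatorname{var}(e).$$
Fix $\epsilon>0$. By (ii), for each $i<j$ there are Lipschitz functions $f_{ij}$ and $f_{ji}$ on the supports of $\mu_i$ and $\mu_j$ with
$$f_{ij}(x)+f_{ji}(y)\le|x-y|^2-\epsilon,\qquad\int f_{ij}\,\mathrm d\mu_i+\int f_{ji}\,\mathrm d\mu_j=d_W^2(\mu_i,\mu_j)-\epsilon .$$
On the support of $\tilde\mu_i$, define
$$\phi(x,ae_i)=ae_i-\frac1{2a}\sum_{k\ne i}f_{ik}(x)e_k .$$
For $i\ne j$, uniformly on the supports,
$$|\phi(x,ae_i)-\phi(y,ae_j)|^2=2a^2+f_{ij}(x)+f_{ji}(y)+O(a^{-2}).$$
For large $a$ this is at most $2a^2+|x-y|^2$. On each single support, $\phi$ has Lipschitz constant $O(a^{-1})$. So $\phi$ is 1-Lipschitz for large $a$, and it extends by (i).

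The same expansion shows that the means $m_i$ of the image measures satisfy
$$|m_i-m_j|^2=2a^2+d_W^2(\mu_i,\mu_j)-\epsilon+O(a^{-2}).$$
Axioms 2 and 3 and nonnegativity give $V(\tilde{\mathfrak M})\ge\operatorname{var}(m)$. Cancelling $a^2\operatorname{var}(e)$, and letting $a\to\infty$ and then $\epsilon\to0$, yields $V\ge V_-$.

*The upper bound.* Let $\gamma$ be a coupling as in (iii). For bounded vector-valued functions $z=(z_1,\dots,z_n)$ of $y$, let $[z]$ be the vector of their laws under $\gamma$, and put $J(z)=\int\operatorname{var}\{z(y)\}\,\gamma(\mathrm dy)$. By (2), the difference $V([z])-J(z)$ is unchanged when a constant vector, depending on $i$, is added to each $z_i$.

Regard $y$ as a $d\times n$ matrix. For large $a$, the matrix
$$U_y=\begin{pmatrix}y/a\\(I_n-y^{\mathrm T}y/a^2)^{1/2}\end{pmatrix}$$
has orthonormal columns and is Lipschitz in $y$ on the support of $\gamma$. Put $z_i(y)=aU_ye_i$. Then $J(z)=a^2\operatorname{var}(e)$, and $z_i(y)=\{y_i,ae_i+O(a^{-1})\}$ uniformly in $y$.

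Fix $0<\kappa<1$. For $y,y'$ in the support of $\gamma$ and $|x|,|x'|\le a/\kappa$,
$$|\kappa U_yx-\kappa U_{y'}x'|\le\kappa|x-x'|+B|y-y'|,$$
where $B$ is a constant. If $T$ is so large that $\kappa^2+B^2/T^2\le1$, the Cauchy–Schwarz inequality shows that $(Ty,x)\mapsto\kappa U_yx$ is 1-Lipschitz on this set. It extends by (i), and it maps the law of $(Ty,ae_i/\kappa)$ to the law of $z_i$.

The laws of $(Ty,ae_i/\kappa)$ are shifts of a single measure. By Axiom 1 and (2), $V$ assigns them the value $a^2\operatorname{var}(e)/\kappa^2$. Applying Axiom 3 and letting $\kappa\to1$ gives $V([z])\le J(z)$.

Now subtract $(0,ae_i)$ from $z_i$, which preserves this inequality, and project onto the first $d$ coordinates. We obtain
$$V(\mathfrak M)\le\int\operatorname{var}(y)\,\gamma(\mathrm dy)+O(a^{-2}).$$
Letting $a\to\infty$ and minimizing over $\gamma$ gives $V\le V_+$.

*Attainment.* Both bounds are minima of quadratic costs over couplings, taken pair by pair for $V_-$ and jointly for $V_+$. They vanish for identical measures. Mapping the couplings by $\phi$ proves Axiom 3, and centring them proves Axiom 2.

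The bounds coincide for $n=2$ by (iii). They coincide for $d=1$ because the quantile coupling is optimal for all pairs at once.

For $d\ge2$ and $n\ge3$, let $u_1,u_2,u_3$ be unit vectors at mutual angles $2\pi/3$, and let $\mu_i$ be uniform on $\{\pm u_i\}$ $(i=1,2,3)$. Choose the remaining measures arbitrarily. For distinct $i,j\le3$, the unique optimal coupling of $\mu_i$ and $\mu_j$ pairs $\pm u_i$ with $\mp u_j$. Three signs cannot be pairwise opposite, so no joint coupling is optimal for all three pairs. Since the minimum in (iii) is attained, $V_+(\mathfrak M)>V_-(\mathfrak M)$. ∎
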